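# Lag Consensus under Arbitrarily Strong Digital-Twin Noise: An Exact First-Moment Criterion and a Critical Pinning Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one fixed choice of gains keeps a second-order network in lag consensus in the mean, however strong the noise in its digital twins. All follower links share one Wiener process, the position and velocity noise intensities are in the same ratio as the gains, and the noise Laplacian is diagonalizable on each strongly connected component. Under these assumptions, the sign of one network index decides the question. If it is negative, suitable gains withstand every noise intensity, together with Lipschitz dynamics and intermittent input failures within prescribed bounds. If it is positive, strong noise defeats all gains, even for double integrators without failures. When the noise weights equal the link weights, the Laplacian spectrum is real and one agent is pinned, the index is negative exactly when the pinning gain is *below* an explicit critical value. The proofs rest on a formula for the strong-noise limit of the first-moment exponent of any linear Itô equation with constant coefficients and one Wiener process.

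## I. Introduction

In lag consensus, the followers of a multi-agent system reproduce the motion of a leader after a prescribed delay [2]. Zhang, Lizzio, Ma and Nagahara [1] studied this task in a cyber-physical system where each physical twin (PT) perceives its neighbors through a noisy digital twin (DT), and where the inputs fail intermittently. Their Definition 1 asks that the *first* moments of the lag errors vanish. Their theorem proceeds through second moments and needs an upper bound on the noise intensity.

Such bounds are typical of consensus with multiplicative noise [3], [4]. For instance, Li, Wu and Zhang [4] found the exact mean-square bound for first-order undirected networks with independent link noises of equal intensity. They also showed that almost sure consensus can survive beyond it. Willems and Willems [5] studied stabilizability at arbitrarily large intensities, again in mean square.

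The first absolute moment is harder to treat exactly, because in general it satisfies no closed equation. Stochastic logarithmic norms give upper bounds that depend on the noise [6], and positive systems can be treated through their expected dynamics [7]. We know of no necessary and sufficient condition for first-moment stability at all intensities without positivity.

This leads to our question. *Does lag consensus, as defined in [1], need any bound on the noise?* The answer depends on the network. Our contributions are as follows.

(i) We determine the limit, as $\beta\to\infty$, of the first-moment exponent of $dz=Az\,dt+\beta Bz\,dW$ for every real pair $(A,B)$. If $B$ has simple real eigenvalues, strong noise acts by replacing the off-diagonal entries of $A$, in an eigenbasis of $B$, with their absolute values.

(ii) Under the noise structure of Assumption 4, we characterize the networks on which the protocol of [1] can be tuned to converge in the mean at a rate independent of the noise intensity.

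(iii) When the noise weights equal the link weights and one agent is pinned, we compute the critical pinning gain. On a path of three agents pinned at one end, it equals $3$.

Section II collects preliminaries, and Section III formulates the problem. The results are in Section IV, followed by examples in Section V and conclusions in Section VI. The longer proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm for states and the induced norm for linear maps. The all-ones vector is $\mathbf 1$, the standard basis vectors are $e_i$, and $w^+=\max\{w,0\}$. The largest real part of an eigenvalue of $A$ is $\alpha(A)$. The upper right Dini derivative is $\mathrm D^+$. A matrix is *real diagonalizable* if it has a basis of real eigenvectors. A real pair $(A,B)$ is *irreducible* if it has no common invariant real subspace other than $\{0\}$ and the whole space. A function $h$ *diverges exponentially* if $\limsup_{t\to\infty}t^{-1}\log h(t)>0$.

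## II. Preliminaries and Lag Consensus

### A. Graph Theory

The followers form a digraph $\mathcal G$ on $\{1,\dots,N\}$, where $a_{ij}>0$ means that $i$ receives information from $j$. Its Laplacian is $L$. The pinning gains $\kappa_i\ge0$ form the diagonal matrix $K$, and $\tilde L=L+K$.

A *component* means a strongly connected component of $\mathcal G$. It is *closed* if it receives nothing from other followers. We write $L_C$, $K_C$, and so on, for the principal submatrices on a component $C$.

If $C$ is closed, zero is a simple eigenvalue of $L_C$, with right eigenvector $\mathbf 1$ and a positive left eigenvector. Its other eigenvalues have positive real part. If $C$ is not closed, all eigenvalues of $L_C$ have positive real part [8].

**Assumption 1 (Network Topology).** Every follower is reachable from the leader. Equivalently, $K_C\neq0$ for every closed component $C$.

### B. Second-order Multi-Agent Networks

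The followers have states $x_i,v_i\in\mathbb R^n$ and obey
$$
\dot x_i=v_i,\qquad \dot v_i=f(x_i,v_i)+\sum_j a_{ij}\big(c_1(x_j-x_i)+c_2(v_j-v_i)\big)+u_i. \tag{1}
$$
For a lag $\tau\ge0$, the leader solves $\dot x_0=v_0$, $\dot v_0=f(x_0,v_0)$ on $[-\tau,\infty)$. The lag errors are
$$
\tilde x_i(t)=x_i(t)-x_0(t-\tau),\qquad \tilde v_i(t)=v_i(t)-v_0(t-\tau).
$$
We arrange them as the rows of $N\times n$ arrays $\tilde x,\tilde v$, and put $\xi=(\tilde x,\tilde v)$.

**Assumption 2 (Lipschitz Condition).** For all arguments, $\|f(x,v)-f(x',v')\|\le\rho_1\|x-x'\|+\rho_2\|v-v'\|$.

### C. Review of Logarithmic Norms

For a norm $V$, let $V'(z;h)$ be its one-sided derivative at $z$ in the direction $h$. The logarithmic norm of $A$ is
$$
\mu_V(A)=\lim_{\eta\downarrow0}\frac{\|I+\eta A\|_V-1}{\eta}.
$$
It is the least $\mu$ such that $\|e^{tA}\|_V\le e^{\mu t}$ for all $t\ge0$. It is also the least $\mu$ such that
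$$
V'(z;Az)\le\mu V(z)\quad\text{for all }z; \tag{2}
$$
see [9]. If $V$ is additive across a direct sum, the triangle inequality shows that it suffices to test (2) on each summand.

**Definition 1 (Split norm).** Let $B$ be real diagonalizable, with distinct eigenvalues $\lambda_j$ and spectral projections $P_j$. A norm $V$ is *$B$-split* if $V(z)=\sum_jV(P_jz)$ for all $z$.

## III. Lag Consensus under Arbitrarily Strong Noise in PT–DT Networks

### A. PT–DT Interaction: Input Failures

Starting from $t_0=0$, the input is active on $[t_k,s_k]$ and fails on $(s_k,t_{k+1})$. Let $\varphi(t)$ be the indicator of the active times.

**Assumption 3.** There are constants $0<\theta<\delta$ such that $t_k+\theta\le s_k\le t_{k+1}\le t_k+\delta$ for all $k$.

We allow empty failure intervals, so $\varphi\equiv1$ is admissible.

### B. PT–DT Interaction: Protocol and Noise

The protocol of [1] is
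$$
u_i=-\varphi(t)\Big[\kappa_i(c_1\tilde x_i+c_2\tilde v_i)+\sum_j\sigma_{ij}\big(\beta_1(x_i-x_j)+\beta_2(v_i-v_j)\big)\dot W\Big]. \tag{3}
$$
Here $W$ is one scalar Wiener process, equations are read in the Itô sense, and $\sigma_{ij}\ge0$ is positive exactly when $a_{ij}$ is. Let $D$ be the Laplacian with weights $\sigma_{ij}$.

**Assumption 4 (Noise Structure).**

(a) $(c_1,c_2)=c\,(b,1)$ and $(\beta_1,\beta_2)=\beta\,(b,1)$, where $b,c>0$ and $\beta\ge0$.

(b) Every $D_C$ is diagonalizable over $\mathbb C$.

Part (a) holds in both examples of [1]. It holds for every choice of gains if the DT perceives relative position and relative velocity with the same relative error, since that error passes through $c_1$ and $c_2$. We therefore treat $b,c$ as design parameters and $\beta$ as unknown. Part (b) holds for symmetric noise weights, for acyclic graphs, and whenever each $D_C$ has simple eigenvalues.

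### C. Problem Definition

**Definition 2 (Noise-immune lag consensus).** The gains $(b,c)$ achieve *noise-immune lag consensus* with rate $\varepsilon>0$ if, for every $\beta\ge0$, there is $M_\beta<\infty$ such that
$$
\mathbb E\|\xi(t)\|\le M_\beta e^{-\varepsilon t}\|\xi(0)\|
$$
for all $t\ge0$ and all initial states.

**Problem 1.** Characterize the networks $(L,K,D)$ for which such gains exist.

## IV. Main Results: Stability Analysis

### A. Stochastic Modeling of Lag Error Dynamics

**Proposition 1.** Under Assumption 4(a), the variables $\tilde x$ and $y=\tilde v+b\tilde x$ satisfy
$$
\begin{aligned}
d\tilde x&=(y-b\tilde x)\,dt,\\
dy&=\big[by-b^2\tilde x+F-c(L+\varphi K)y\big]dt-\varphi\beta Dy\,dW,
\end{aligned}\tag{4}
$$
where $F_i=f(x_i,v_i)-f(x_0(t-\tau),v_0(t-\tau))$.

*Proof.* Subtract the delayed leader equation from (1) and use $L\mathbf 1=D\mathbf 1=0$. ∎

### B. The Strong-Noise Limit of the First Moment

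Let $A,B$ be real square matrices, and let $\Phi_\beta(t)$ be the fundamental matrix of
$$
dz=Az\,dt+\beta Bz\,dW. \tag{5}
$$
The first-moment exponent
$$
g_\beta(A,B)=\lim_{t\to\infty}t^{-1}\log\mathbb E\|\Phi_\beta(t)\|
$$
exists by submultiplicativity. It is unchanged if $B$ is replaced by $-B$. Put $g_\infty=\sup_{\beta\ge0}g_\beta$.

**Theorem 1.**

(i) $g_\beta$ is nondecreasing in $\beta\ge0$. If $A$ and $B$ are simultaneously block triangular, $g_\beta$ is the largest of the exponents of the diagonal blocks.

(ii) If $B$ is real diagonalizable, then
$$
g_\infty(A,B)=\inf\{\mu_V(A):V\text{ is a }B\text{-split norm}\}. \tag{6}
$$
If its eigenvalues are also simple, then $g_\infty(A,B)=\alpha(\hat A)$. Here $\hat A$ is obtained by writing $A$ in an eigenbasis of $B$ and taking absolute values off the diagonal.

(iii) If $(A,B)$ is irreducible and $B$ is not real diagonalizable, then $g_\infty=+\infty$. Consequently, $g_\infty=+\infty$ for every pair in which $B$ has a nonreal eigenvalue.

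*Proof.* See Appendix A. ∎

**Remark 1.** Every pair has a block triangular form with irreducible diagonal blocks, so Theorem 1 determines $g_\infty$ in all cases. For simple real spectrum, $g_\infty<0$ means that $A$ has a negative dominant diagonal in a suitably scaled eigenbasis of $B$. Diagonal dominance is a classical sufficient condition for deterministic stability [10]. Here it is also necessary, because strong noise concentrates different eigencomponents on nearly disjoint events, where they cannot cancel.

### C. Exact Criterion for Noise Immunity

Define the *network index*
$$
\chi=\max_C\,g_\infty(-\tilde L_C,D_C)\in(-\infty,+\infty].
$$
It depends only on $(L,K,D)$. If each $D_C$ has simple eigenvalues, Theorem 1 reduces its computation to eigenvalue problems.

**Theorem 2.** Let Assumptions 1–4 hold.

(i) Suppose $\chi<0$. Given $\rho_1,\rho_2,\theta,\delta$ and $\varepsilon>0$, there are $b_0,c_0>0$ such that all gains with $b\ge b_0$ and $c\ge c_0b$ achieve noise-immune lag consensus with rate $\varepsilon$. This holds for every admissible $f$, failure schedule and lag. If $\mathcal G$ is strongly connected, $M_\beta$ can be chosen independent of $\beta$.

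(ii) Suppose $\chi\ge0$, and take $f=0$ and $\varphi\equiv1$. For all gains, the first-moment exponent of (4) tends, as $\beta\to\infty$, to a limit that is at least
$$
\gamma_*=\tfrac12\Big(c_2\chi+\sqrt{c_2^2\chi^2+4c_1\chi}\Big). \tag{7}
$$
Hence no gains achieve noise-immune lag consensus. If $\chi>0$, then for all large $\beta$ the mean $\mathbb E\|\xi(t)\|$ diverges exponentially for some initial state.

*Proof.* See Appendix B. ∎

The examples of [1] motivate the case $D=L$, in which the criterion becomes explicit.

**Theorem 3.** Let Assumptions 1 and 4(b) hold, and let $D=L$.

(i) If $L$ has a nonreal eigenvalue, then $\chi=+\infty$ for every $K$.

(ii) If $L$ has real spectrum, replacing $K$ by $\eta K$ gives $\chi<0$ for all sufficiently small $\eta>0$.

(iii) Suppose $L$ has real spectrum and only agent 1 is pinned, with gain $\kappa$. Let $C$ be its component, let $P_\lambda$ be the spectral projections of $L_C$, and put $w_\lambda=e_1^\top P_\lambda e_1$. Then $\chi$ has the sign of $\Psi(\kappa)-1$, where
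$$
\Psi(\kappa)=\sum_{\lambda>0}\frac{2\kappa|w_\lambda|}{\lambda+2\kappa w_\lambda^+}. \tag{8}
$$
Thus $\chi<0$ if and only if $\kappa<\kappa_*$, where $\kappa_*$ is the unique root of $\Psi=1$, or $+\infty$ if there is no root. For a connected undirected graph, $\kappa_*=+\infty$ exactly when agent 1 is joined to all other followers with equal weights.

*Proof.* See Appendix C. ∎

Moments of other orders show no such pinning threshold under strong noise.

**Proposition 2.** Let Assumptions 1 and 4 hold, take $f=0$ and $\varphi\equiv1$, and fix any gains.

(i) If $p>1$ and $\mathcal G$ has an edge, then for all large $\beta$ the moment $\mathbb E\|\xi(t)\|^p$ diverges exponentially for some initial state.

(ii) If $0<p<1$, $\mathcal G$ is strongly connected and $D$ has real spectrum, then for all large $\beta$ the moment $\mathbb E\|\xi(t)\|^p$ decays exponentially and $\xi(t)\to0$ almost surely.

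*Proof.* See Appendix D. ∎

In the setting of (ii), divergence of the mean is carried by rare large excursions, which a few simulated paths may miss.

**Remark 2 (Role of the common noise).** Suppose each directed link had its own independent Wiener process, with $f=0$ and $\varphi\equiv1$. Then noise immunity would fail as soon as one component had three or more agents.

Indeed, condition on one linear combination of the noises, as in Step 1 of Appendix A. This replaces $D$, up to a positive factor, by a Laplacian with arbitrarily chosen real weights on the edges. The component contains either a directed cycle of length at least three or a path $i\leftrightarrow j\leftrightarrow k$. In the first case, take unit weights on the cycle. In the second, take weights $-1,1,-1,1$ on $ij,ji,jk,kj$. With all other weights zero, both choices give a nonreal eigenvalue, so Theorem 1(iii) applies.

## V. Numerical Examples

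The values below come from the formulas above. No simulation is used.

**Example 1 (Acyclic networks).** If $\mathcal G$ is acyclic, its components are single agents. Hence $\chi=-\min_i\tilde L_{ii}<0$ for all noise weights. The nine-agent network of [1, Example 1] has $\chi=-1$, so after retuning $b$ and $c$ it needs no noise bound.

**Example 2 (Three agents on a path).** Take an undirected path with unit weights and $D=L$, and pin an end agent. The eigenvalues $0,1,3$ have weights $w_\lambda=\frac13,\frac12,\frac16$. Thus
$$
\Psi(\kappa)=\frac{\kappa}{1+\kappa}+\frac{\kappa}{9+\kappa},\qquad \kappa_*=3.
$$
By (17) in Appendix C, $\chi$ is the largest root of $\sum_\lambda\kappa w_\lambda/(\chi+\lambda+2\kappa w_\lambda)=1$. Let $f=0$, $\varphi\equiv1$ and $c_1=c_2=13$.

- For $\kappa=1.7$, we get $\chi\approx-0.16$. The inequalities (13) in Appendix B, with $\Gamma=0$, give noise immunity because $c|\chi|>2b$.
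- For $\kappa=5.5$, we get $\chi\approx0.52$. Strong noise makes the mean error diverge, with limiting exponent at least $\gamma_*\approx7.7$.

In [1, Example 2], the same increase of the pinning gain restored tracking on a different graph at one fixed noise level. Under strong noise it can have the opposite effect.

**Example 3 (Rings).** Let $D=L$ with unit weights. A directed ring with $N\ge3$ has nonreal eigenvalues, so no pinning makes it noise-immune.

Consider instead an undirected ring with odd $N\ge5$ and one pinned agent. Each distinct nonzero eigenvalue $4\sin^2(\pi k/N)$ has weight $2/N$. Writing $\kappa=N\sinh^2u$ gives
$$
1+2\Psi(\kappa)=\sum_{k=0}^{N-1}\frac{\sinh^2u}{\sin^2(\pi k/N)+\sinh^2u}=N\tanh u\,\coth(Nu).
$$
Hence $N\kappa_*\to r^2\approx8.91$ as $N\to\infty$, where $r\coth r=3$. Longer rings must be pinned more weakly.

## VI. Conclusion

Under Assumptions 1–4, the protocol of [1] can be tuned to give noise-immune lag consensus for all admissible dynamics and failure schedules exactly when $\chi<0$. For $D=L$, this requires a real Laplacian spectrum and can impose an upper limit on the pinning gain. Noise ratios different from the gain ratio, and nonlinear agents with nondiagonalizable $D_C$, remain to be studied.

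## Appendix

### A. Proof of Theorem 1

*Step 1: Part (i).* Let $\beta'>\beta\ge0$. Realize the noise of intensity $\beta'$ as $\beta W+(\beta'^2-\beta^2)^{1/2}W'$, with $W'$ an independent Wiener process. In the $L^2$-convergent Picard expansion of $\Phi_{\beta'}$, every iterated integral containing $dW'$ has conditional mean zero given $W$. Hence $\mathbb E[\Phi_{\beta'}(t)\mid W]=\Phi_\beta(t)$. By Jensen's inequality, $g_\beta\le g_{\beta'}$, and for every seminorm $V$,
$$
\mathbb EV(\Phi_\beta(t)z)\le\mathbb EV(\Phi_{\beta'}(t)z). \tag{9}
$$

For the triangular statement it suffices to treat two blocks. Let $\Phi^1,\Phi^2$ be the diagonal blocks of $\Phi_\beta$, and let $\Phi^{12}$ be its corner. Since $\Phi_\beta(k)$ is a product of $k$ independent copies of $\Phi_\beta(1)$,
$$
\mathbb E\|\Phi^{12}(k)\|\le\sum_{l=1}^k\mathbb E\|\Phi^1(k-l)\|\;\mathbb E\|\Phi^{12}(1)\|\;\mathbb E\|\Phi^2(l-1)\|.
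$$
The exponential rate of the corner is therefore at most that of the faster diagonal block.

*Step 2: Split norms are unaffected by the noise.* Let $V$ be $B$-split, and suppose
$$
dz=(Az+h)\,dt+\beta Bz\,dW,
$$
where $z,h$ are continuous and adapted, with square-integrable suprema on bounded intervals. We claim that
$$
\mathrm D^+\mathbb EV(z)\le\mu_V(A)\,\mathbb EV(z)+\mathbb EV(h). \tag{10}
$$
Put
$$
Z(t,u)=\sum_j\exp\!\big(\beta\lambda_j(W_t-W_u)-\tfrac12\beta^2\lambda_j^2(t-u)\big)P_j.
$$
The scalar factors are positive, have mean one, and are independent of the past at time $u$. Since $V$ is split, $\mathbb EV(Z(t,u)q)=\mathbb EV(q)$ for every integrable $q$ determined by that past. Variation of constants gives
$$
\begin{aligned}
z(t+\eta)&=Z(t+\eta,t)z(t)+\int_t^{t+\eta}Z(t+\eta,u)(Az+h)(u)\,du\\
&=Z(t+\eta,t)\big[(I+\eta A)z(t)+\eta h(t)\big]+o(\eta).
\end{aligned}
$$
The error is $o(\eta)$ in $L^1$, because $Z,z,h$ are continuous in $L^2$. Taking $\mathbb EV$ proves (10). With $h=0$, we obtain the inequality "$\le$" in (6).

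*Step 3: One norm for all intensities.* Let $(A,B)$ be irreducible, with $B$ otherwise arbitrary, and suppose $g_\infty<\gamma<\infty$. We adapt the compactness and irreducibility argument from the theory of extremal norms [11], [12]. The formula
$$
V_\sigma(z)=\int_0^\infty e^{-\gamma t}\,\mathbb E\|\Phi_\sigma(t)z\|\,dt
$$
defines a finite norm for each $\sigma\ge0$. By independence of increments, $\mathbb EV_\sigma(\Phi_\sigma(t)z)\le e^{\gamma t}V_\sigma(z)$. By (9), the same bound holds with $\Phi_\beta$ in place of $\Phi_\sigma$ whenever $\beta\le\sigma$.

Rescale each $V_\sigma$ to have maximum one on the Euclidean unit sphere. The rescaled norms are 1-Lipschitz. Along a sequence $\sigma\to\infty$, they converge locally uniformly to a nonzero seminorm $V$. Dominated convergence gives
$$
\mathbb EV(\Phi_\beta(t)z)\le e^{\gamma t}V(z)\qquad\text{for all }\beta,t\ge0. \tag{11}
$$
Taking $\beta=0$ yields $V(e^{tA}z)\le e^{\gamma t}V(z)$.

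By Brownian scaling, $\Phi_\beta(T/\beta^2)$ has the law of the time-$T$ fundamental matrix of $dz=\beta^{-2}Az\,dt+Bz\,dW$. As $\beta\to\infty$, the latter converges in $L^2$ to $Z_T=\exp(BW_T-B^2T/2)$. Hence (11) gives
$$
\mathbb EV(Z_Tz)\le V(z)\qquad\text{for all }T>0. \tag{12}
$$

The kernel of $V$ is invariant under $e^{tA}$, and thus under $A$. If $V(z)=0$, then (12) and the full support of $W_T$ give $V(e^{wB-B^2T/2}z)=0$ for all real $w$. Letting $T\downarrow0$ and differentiating in $w$ shows that $V(Bz)=0$. By irreducibility the kernel is trivial. So $V$ is a norm with $\mu_V(A)\le\gamma$.

*Step 4: Part (iii).* Gaussian integration gives
$$
\mathbb E\big[e^{\mathrm irW_T/T}Z_T\big]=e^{-r^2/(2T)}e^{\mathrm irB},\qquad r\in\mathbb R.
$$
By (12), $\sup_T\mathbb E\|Z_T\|<\infty$. Letting $T\to\infty$ shows that $e^{\mathrm irB}$ is bounded over $r\in\mathbb R$. This forces $B$ to be real diagonalizable, which proves the first claim of (iii). The second follows from (i), since a nonreal eigenvalue of $B$ occurs in some irreducible diagonal block.

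*Step 5: The norm $V$ is split.* Choose $\eta>0$ so that the events $\Omega_j=\{|W_T/T-\lambda_j|<\eta\}$ are disjoint. A Gaussian shift gives
$$
\mathbb E\big[e^{\lambda_iW_T-\lambda_i^2T/2};\Omega_j\big]=\mathbb P\big(|W_T/T+\lambda_i-\lambda_j|<\eta\big).
$$
As $T\to\infty$, this tends to one if $i=j$ and to zero otherwise. Thus $\mathbb E[Z_Tz;\Omega_j]\to P_jz$. By (12) and Jensen's inequality,
$$
V(z)\ge\sum_j\mathbb E[V(Z_Tz);\Omega_j]\ge\sum_jV\big(\mathbb E[Z_Tz;\Omega_j]\big)\longrightarrow\sum_jV(P_jz).
$$
The reverse inequality is the triangle inequality. Since $\gamma>g_\infty$ was arbitrary, (6) holds for irreducible pairs.

*Step 6: Reducible pairs and simple spectrum.* Let $B$ be real diagonalizable, and use induction on the dimension. A nonzero proper common invariant subspace has a $B$-invariant complement. In this decomposition, $B=\operatorname{diag}(B_1,B_2)$, and $A$ is upper triangular with diagonal blocks $A_1,A_2$.

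If each $V_l$ is $B_l$-split, then $V(z_1,z_2)=\eta V_1(z_1)+V_2(z_2)$ is $B$-split, and
$$
\mu_V(A)\le\max_l\mu_{V_l}(A_l)+O(\eta).
$$
Letting $\eta\downarrow0$ and using part (i) proves (6).

For simple spectrum, the split norms are exactly $\sum_j\omega_j|z_j|$ in eigencoordinates, with $\omega_j>0$. By (2),
$$
\mu_V(A)=\max_j\ \omega_j^{-1}\sum_i\omega_i\hat A_{ij}.
$$
The infimum over $\omega$ is $\alpha(\hat A)$, by the Collatz–Wielandt formula [8]. ∎

### B. Proof of Theorem 2

**Part (i).** First consider the *isolated* equation of a component $C$, namely (4) with matrices $L_C,K_C,D_C$. We drop the tildes on $x$ and $v$. Norms on $\mathbb R^C$ are extended to arrays by summing over the $n$ columns. The constants $\Gamma,\Gamma_1,\Gamma_2,\nu,\nu'$ below depend only on $L,K,D,n,\rho_1,\rho_2$. Take $b\ge1$.

*Active intervals.* Since $\chi<0$, Theorem 1(iii) and Assumption 4(b) show that $D_C$ is real diagonalizable. By (6), there is a $D_C$-split norm $V$ with $\mu_V(-\tilde L_C)\le-\nu<0$. Assumption 2 gives
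$$
V(F)\le\Gamma\big(V(x)+V(v)\big)\le\Gamma\big(2bV(x)+V(y)\big).
$$
By (10), the functions $X=\mathbb EV(x)$ and $Y=\mathbb EV(y)$ satisfy
$$
\mathrm D^+X\le-bX+Y,\qquad \mathrm D^+Y\le(b^2+2\Gamma b)X+(b+\Gamma-c\nu)Y. \tag{13}
$$
If $b\ge2\Gamma$ and $c\nu\ge6b$, it follows that
$$
\mathrm D^+(4bX+Y)\le-\tfrac b2(4bX+Y).
$$
Moreover, $4bV(x)+V(y)$ lies between $V(x)+V(v)$ and $5b(V(x)+V(v))$. Hence, on $[t_k,s_k]$,
$$
\mathbb E\|\xi(t)\|\le\Gamma_1b\,e^{-b(t-t_k)/2}\,\mathbb E\|\xi(t_k)\|.
$$

*Failure intervals.* Let $\Pi$ be the spectral projection onto $\ker L_C$, which is zero if $C$ is not closed. Write $x^\perp=(I-\Pi)x$, and likewise for other variables. Choose a norm $|\cdot|$ in which $-L_C$, restricted to the range of $I-\Pi$, has logarithmic norm at most $-\nu'<0$. Set
$$
R=|\Pi x|+|\Pi v|+2b|x^\perp|+|y^\perp|.
$$
Then $|x|+|v|\le R\le\Gamma_2b\|\xi\|$. Since $\Pi\dot v=\Pi F$, equation (4) gives
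$$
\mathrm D^+R\le|\Pi v|+|\Pi F|+|F^\perp|-b^2|x^\perp|+(3b-c\nu')|y^\perp|.
$$
If $c\nu'\ge3b$, then $\mathrm D^+R\le\Gamma_2R$, after enlarging $\Gamma_2$. Thus, on $[s_k,t_{k+1}]$,
$$
\|\xi(t)\|\le\Gamma_2b\,e^{\Gamma_2\delta}\|\xi(s_k)\|.
$$

*One cycle.* Choose constants valid for all components, and put $c_0=\max\{6/\nu,3/\nu'\}$. A full cycle multiplies the mean error of an isolated component by at most
$$
q=\Gamma_1\Gamma_2b^2e^{\Gamma_2\delta-b\theta/2}.
$$
Choose $b_0\ge\max\{1,2\Gamma\}$ so that $q<e^{-\varepsilon\delta}$ for all $b\ge b_0$. Since $t_k\le k\delta$, this proves the strongly connected case, with constants independent of $\beta$.

*Several components.* Order the components so that each receives information only from earlier ones. The first $l$ components form a self-contained SDE with uniformly Lipschitz coefficients. By the Itô isometry and Gronwall's inequality, two of its solutions have mean distance at most $\Gamma_\beta$ times their initial distance, over any interval of length at most $\delta$. Here $\Gamma_\beta$ may depend on $\beta,b,c$, but not on the interval.

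At time $t_k$, compare the true solution with the one whose errors in the first $l-1$ components are reset to zero. Those errors stay zero, so component $l$ of the comparison solution obeys its isolated equation. With $E_l(k)=\mathbb E\|\xi_{C_l}(t_k)\|$, the Markov property gives
$$
E_l(k+1)\le qE_l(k)+\Gamma_\beta\sum_{j<l}E_j(k).
$$
This triangular recursion has spectral radius $q<e^{-\varepsilon\delta}$. Comparison with the zero solution covers the times between the $t_k$. This proves (i).

**Part (ii).** For $f=0$ the spatial coordinates decouple, so take $n=1$. Let $C$ attain the maximum in the definition of $\chi$, and put $M=\tilde L_C$. Up to the sign of $W$, the corresponding diagonal block of (4) is (5) with
$$
A=\begin{pmatrix}-bI&I\\-b^2I&bI-cM\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&D_C\end{pmatrix}. \tag{14}
$$
By Theorem 1(i), it suffices to prove $g_\infty(A,B)\ge\gamma_*$. If $D_C$ has a nonreal eigenvalue, both sides are infinite. Otherwise $B$ is real diagonalizable and $\chi$ is finite.

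Write $\gamma=\gamma_*$, so that $\gamma^2=c\chi(\gamma+b)$. Suppose $g_\infty(A,B)<\gamma$. By (6), some $B$-split norm $V$ has $\mu:=\mu_V(A)<\gamma$. We will construct a $D_C$-split norm $V_1$ with $\mu_{V_1}(-M)<\chi$, contradicting (6).

Assume first that $C$ is closed. Let $\pi>0$ satisfy $\pi^\top D_C=0$ and $\pi^\top\mathbf 1=1$, and put
$$
Q=\mathbf 1\pi^\top,\qquad m=\pi^\top M\mathbf 1=\pi^\top K_C\mathbf 1>0.
$$
The spectral projection onto $\ker B$ is $P=\operatorname{diag}(I,Q)$. For $y$ in the range of $D_C$, write $V_+(y)=V(0,y)$.

For $z\in\ker B$, splitting and (2) give
$$
V'(z;PAz)+V((I-P)Az)\le\mu V(z).
$$
Also $V'(z;PAz)\ge\gamma V(z)-V(\gamma z-PAz)$. Therefore
$$
V((I-P)Az)\le V(\gamma z-PAz). \tag{15}
$$
For $z_+=(0,y)$ with $y$ in the range of $D_C$, splitting and (2) give
$$
V(PAz_+)+bV_+(y)+cV_+'\big(y;-(I-Q)My\big)\le\mu V_+(y). \tag{16}
$$

Given such a $y$, choose
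$$
y_0=-\frac{QMy}{m+\chi},\qquad z=\Big(\frac{y+y_0}{\gamma+b},\ y_0\Big)\in\ker B.
$$
Then $PA(z+z_+)=\gamma z$. The first block of this identity is immediate. The second reads
$$
\Big(b-\frac{b^2}{\gamma+b}+c\chi\Big)y_0=\gamma y_0,
$$
which holds by the choice of $\gamma$. Moreover,
$$
(I-P)Az=\Big(0,\ -\frac{b^2y}{\gamma+b}-c(I-Q)My_0\Big).
$$
Put $\omega_0=V_+((I-Q)M\mathbf 1)/(m+\chi)$. Inequality (15) now yields
$$
V(PAz_+)\ge c\,\omega_0|\pi^\top My|-\frac{b^2}{\gamma+b}V_+(y).
$$
Insert this into (16) and use $\gamma-b+b^2/(\gamma+b)=c\chi$. We obtain
$$
V_+'\big(y;-(I-Q)My\big)+\omega_0|\pi^\top My|\le\Big(\chi-\frac{\gamma-\mu}{c}\Big)V_+(y).
$$

Define the $D_C$-split norm $V_1(y+r\mathbf 1)=V_+(y)+\omega|r|$, with $\omega>\omega_0$. If $\omega$ is close enough to $\omega_0$, the last inequality gives
$$
V_1'(y;-My)\le\Big(\chi-\frac{\gamma-\mu}{2c}\Big)V_1(y)
$$
on the range of $D_C$. On its kernel,
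$$
V_1'(\mathbf 1;-M\mathbf 1)=-m\omega+(m+\chi)\omega_0<\chi\omega=\chi V_1(\mathbf 1).
$$
Hence $\mu_{V_1}(-M)<\chi$, which is the required contradiction.

If $C$ is not closed, $D_C$ is invertible. The same argument applies with $Q=0$, $y_0=0$ and $V_1=V_+$, omitting the terms that contain $\pi$. ∎

### C. Proof of Theorem 3

Part (i) follows from Theorem 1(iii).

For (ii), fix a component and use the split norm
$$
V(y)=\omega\|P_0y\|+\sum_{\lambda>0}\|P_\lambda y\|,
$$
with $P_0=0$ if the component is not closed. If it is closed, then $P_0=\mathbf 1\pi^\top$ and
$$
V'\big(\mathbf 1;-(L_C+\eta K_C)\mathbf 1\big)=\eta\Big(-\omega\|\mathbf 1\|\,\pi^\top K_C\mathbf 1+\sum_{\lambda>0}\|P_\lambda K_C\mathbf 1\|\Big).
$$
Fix $\omega$ large enough to make this negative. On the eigenspace of $\lambda>0$, the corresponding derivative is at most $(-\lambda+\eta\|K_C\|_V)V(y)$, which is negative for small $\eta$. Now apply (2) and (6).

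For (iii), the component $C$ of agent 1 is the only closed one. Every other component $C'$ has $\tilde L_{C'}=D_{C'}$, which is diagonalizable with positive eigenvalues. By (6), it contributes a negative exponent.

Let $u_\lambda=P_\lambda e_1$ and $M=L_C+\kappa e_1e_1^\top$. Since $e_1=\sum_\lambda u_\lambda$,
$$
L_Cu_\lambda=\lambda u_\lambda,\qquad Mu_\lambda=\lambda u_\lambda+\kappa w_\lambda\sum_{\lambda'}u_{\lambda'}.
$$
So the span of the $u_\lambda$ is invariant under both matrices. It contains $\ker L_C$, because $u_0=\pi_1\mathbf 1\ne0$. On the quotient by this span, $M$ and $L_C$ agree and are diagonalizable with positive eigenvalues. The quotient, if nontrivial, therefore contributes a negative exponent.

On the span, the nonzero $u_\lambda$ form an eigenbasis of $L_C$ with distinct eigenvalues. By Theorem 1(ii), its contribution is
$$
\alpha\big(-\Delta+\kappa\mathbf 1|w|^\top\big),\qquad \Delta=\operatorname{diag}(\lambda+2\kappa w_\lambda^+), \tag{17}
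$$
where $|w|$ has entries $|w_\lambda|$. The diagonal of $\Delta$ is positive, since $w_0=\pi_1>0$.

By the standard M-matrix criterion [8], (17) is negative, zero or positive according as the spectral radius of $\kappa\Delta^{-1}\mathbf 1|w|^\top$ is below, equal to or above one. This matrix has rank one, and its spectral radius is
$$
\sum_\lambda\frac{\kappa|w_\lambda|}{\lambda+2\kappa w_\lambda^+}=\frac{1+\Psi(\kappa)}2.
$$
This proves the sign statement. Since $\Psi(0)=0$ and $\Psi$ is either identically zero or strictly increasing, the threshold follows.

For a connected undirected graph, $w_\lambda=\|u_\lambda\|^2$. Thus $\Psi(\kappa)$ tends, as $\kappa\to\infty$, to the number of positive eigenvalues with $u_\lambda\ne0$. It never reaches one exactly when this number is at most one. That happens exactly when $Le_1=\lambda(e_1-\mathbf 1/N)$ for some $\lambda>0$, which is the stated condition on agent 1. ∎

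### D. Proof of Proposition 2

Use the pair (14) with $M=\tilde L$ and $D$ in place of $D_C$.

(i) Itô's product rule gives $\mathbb E[e^{W_t-t/2}\Phi_\beta(t)]=e^{t(A+\beta B)}$. By Hölder's inequality,
$$
\big(\mathbb E\|\Phi_\beta(t)\|^p\big)^{1/p}\ge\exp\Big(t\,\alpha(A+\beta B)-\frac{t}{2(p-1)}\Big).
$$
The claim follows because $\alpha(A+\beta B)\ge(\operatorname{tr}A+\beta\operatorname{tr}D)/(2N)\to\infty$.

(ii) Let $P$ and $m>0$ be as in Appendix B. On $\ker B$, every eigenvalue of $PAP$ is either $-b$ or a root of $s^2+cms+cmb$. We can therefore fix $T$ with $\|Pe^{TPAP}\|<1$. Iterating variation of constants gives
$$
\Phi_\beta(T)=\sum_{k\ge0}\int_{0<u_1<\dots<u_k<T}Z(T,u_k)A\,Z(u_k,u_{k-1})\cdots A\,Z(u_1,0)\,du,
$$
where the term $k=0$ is $Z(T,0)$.

By independence, the $k$th integrand has mean norm at most $S^{k+1}\|A\|^k$, where $S=\sum_j\|P_j\|$. So the tail of the series is small in $L^1$, uniformly in $\beta$. For small $\eta$, the same is true of the part of each integral where some time gap is below $\eta$.

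Almost surely, $Z(t,u)\to P$ as $\beta\to\infty$, uniformly over $0\le u\le t\le T$ with $t-u\ge\eta$. Hence $\Phi_\beta(T)\to Pe^{TPAP}$ in probability. The family is bounded in $L^1$, so the convergence also holds in $L^p$ for $p<1$.

Thus $\mathbb E\|\Phi_\beta(T)\|^p<1$ for all large $\beta$, and submultiplicativity gives exponential decay. By independence of increments, $\sum_k\mathbb E\sup_{k\le t\le k+1}\|\Phi_\beta(t)\|^p<\infty$, which gives almost sure convergence. ∎
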